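\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Rem}{\mathrm{Rem}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Causal inference with ordinal outcomes: a mean-value proof of the rate-doubly-robust expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an ordinal outcome, the probability that treatment benefits a unit is identified under unconfoundedness once a copula for the potential outcomes is fixed. He and Li (2026) proved that a one-step estimator of this probability is asymptotically linear up to a second-order remainder. We give a simpler proof of their theorem. One application of the mean value theorem writes the conditional bias exactly as the product of an error in the weights and an error in the outcome regression. A single Lipschitz bound then gives the whole remainder, with no second-order Taylor expansion and no separate treatment of the propensity score. One of the original Donsker requirements is not needed. The same identity yields the efficient influence function, and a limit theorem for copulas with only one continuous derivative.
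\end{abstract}

\noindent\textbf{Keywords:} Copula; Mean value theorem; Mixed bias; One-step estimator; Ordinal outcomes.

\section{Introduction}

Clinical trials and surveys often record a response as one of a few ordered grades. Differences between grades have no natural unit, so a treatment is conveniently judged by $\psi=\pr\{Y(1)>Y(0)\}$, the proportion of units who would reach a higher grade with treatment than without it.

The data reveal only one potential outcome per unit, and in general they only bound $\psi$ \citep{lu2018}. \citet{he2026} obtain point identification by joining the two conditional margins with a known copula. Their main result, Theorem~1, expands a one-step estimator of $\psi$ with a remainder made of squares and products of nuisance errors. The central task in its proof is to bound the bias. They expand the copula functional about the true margins, regroup the linear terms, and combine four estimates: one for the quadratic Taylor remainder, one for the ratio of true to fitted propensity scores, one for the error in the fitted derivatives, and one for the size of those derivatives.

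In this paper, we replace that calculation by one identity and one Lipschitz bound. The estimator adds weighted residuals to a plug-in value. By the mean value theorem, there are weights that would remove the plug-in bias \emph{exactly}, and they come from the estimator's own weight function, evaluated at a nearby point. The bias is therefore an increment of that function times the mean residual. This gives the squares and the products in the remainder together. The rest of the proof is the standard three-term decomposition, which He and Li also use. We give its empirical process step in full, from two textbook facts about Donsker classes, and use no result of \citet{he2026}.

Smooth functions of conditional probabilities have been studied in other causal problems. The closest analyses are those of \citet[Section~5]{levis2023}, for smoothed instrumental variable bounds, and \citet[Theorem~4]{sun2026}, for smoothed Fr\'echet--Hoeffding bounds. Like the general treatments of nonlinear functionals by \citet{cns2022} and \citet{cs2026}, they keep a curvature term and a product term apart. Our identity is modelled on the mixed bias property of \citet{rotnitzky2021}, an exact product formula that holds, for example, for linear functionals of a regression. Linearizing at an intermediate point is a classical device for estimating equations \citep{newey1994}, and reading an influence function off a remainder bound follows \citet[Lemma~2]{kennedy2023}. Our contribution is to absorb the curvature into the weights, so that the short argument for linear functionals applies to $\psi$.

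\section{Estimands and copula representation}

We observe $n$ independent copies of $O=(Y,A,X)$, where $X$ holds the covariates, $A\in\{0,1\}$ is the treatment, and $Y=Y(A)\in\{0,\ldots,L-1\}$. Write
\[
e(x)=\pr(A=1\mid X=x),\qquad F_a(k\mid x)=\pr(Y\le k\mid A=a,X=x).
\]
The model of \citet{he2026} consists of two assumptions. The first makes $F_a(\cdot\mid x)$ the conditional distribution function of $Y(a)$, and the second fixes the joint law.

\begin{assumption}\label{a:causal}
$\{Y(0),Y(1)\}\ind A\mid X$ and $0<e(X)<1$.
\end{assumption}

\begin{assumption}\label{a:copula}
For a known copula $C$ and all levels $k,j$,
\[
\pr\{Y(1)\le k,\ Y(0)\le j\mid X\}=C\{F_1(k\mid X),F_0(j\mid X)\}.
\]
\end{assumption}

Since $F_a(L-1\mid x)=1$, from now on $a\in\{0,1\}$ and $k\in\{0,\ldots,L-2\}$. Let $F(x)$ be the vector with the $d=2(L-1)$ entries $F_{ak}(x)=F_a(k\mid x)$. The event $\{Y(1)>Y(0)\}$ is the disjoint union over $k$ of the events $\{Y(1)=k+1,\ Y(0)\le k\}$. Hence, with the convention $u_{1,L-1}=1$,
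\begin{equation}\label{eq:g}
\psi=E[g\{F(X)\}],\qquad
g(u)=\sum_{k=0}^{L-2}\{C(u_{1,k+1},u_{0k})-C(u_{1k},u_{0k})\}.
\end{equation}
The convention enters only through the linear term $C(1,u_{0,L-2})=u_{0,L-2}$. Thus $g$ is as smooth on $[c,1-c]^d$ as $C$ is on $[c,1-c]^2$. We write $\partial_{ak}g$ for $\partial g/\partial u_{ak}$.

\begin{remark}
He and Li define their function $m_\psi$ as a sum of rectangle increments of $C$ over the cells with $Y(1)>Y(0)$. That sum telescopes to \eqref{eq:g}, for true or fitted margins, monotone or not. In their notation, $m_\psi=g(F)$ and $\Delta^\psi_{ak}=\partial_{ak}g(F)$, with plug-in estimators $g(\hat F)$ and $\partial_{ak}g(\hat F)$.
\end{remark}

\section{Semiparametric estimation and the bias identity}

Let $p$ be a candidate value of the propensity score and $u$ a candidate vector of margins. Put $p_1=p$ and $p_0=1-p$, and likewise $e_1=e$ and $e_0=1-e$. Define vectors of weights and residuals by
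\[
w_{ak}(p,u)=\partial_{ak}g(u)/p_a,\qquad
R_{ak}(O;u)=\one(A=a)\{\one(Y\le k)-u_{ak}\},
\]
and let
\begin{equation}\label{eq:score}
\Psi(O;p,u)=g(u)+w(p,u)^\T R(O;u).
\end{equation}
Collect the nuisance functions in $\eta=(e,F)$ and their estimators in $\hat\eta=(\hat e,\hat F)$, and write $\Psi_\eta(O)=\Psi\{O;\eta(X)\}$. The one-step estimator and the influence function of \citet[equations (6) and (5)]{he2026} are
\[
\hat\psi=\hat E(\Psi_{\hat\eta}),\qquad IF_\psi=\Psi_\eta-\psi .
\]
Here $\hat E$ is the sample mean, while $E$ integrates over $O$ with any fitted functions held fixed. We use $|\cdot|$ for the Euclidean norm and $\|h\|_2=(E|h|^2)^{1/2}$, so that $\|\hat F-F\|_2^2=\|\hat F_1-F_1\|_2^2+\|\hat F_0-F_0\|_2^2$. For a constant $c>0$, let $B=[c,1-c]^{d+1}$.

The following identity concerns only the law of the observed data.

\begin{proposition}[Product form of the bias]\label{p:bias}
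Let $C$ be continuously differentiable on $[c,1-c]^2$. Fix $x$ with $\eta(x)\in B$, and abbreviate $e(x),F(x)$ to $e,F$. For each $(p,u)\in B$ there is a point $\tilde u$ on the segment from $u$ to $F$ such that
\begin{equation}\label{eq:bias}
E\{\Psi(O;p,u)\mid X=x\}-g(F)=\{w(p,u)-w(e,\tilde u)\}^\T b,
\qquad b_{ak}=e_a(F_{ak}-u_{ak}).
\end{equation}
\end{proposition}

Section~\ref{s:main} of the Supplementary Material contains the proof. When $w$ is Lipschitz and $(p,u)=\hat\eta(x)$, the first factor in \eqref{eq:bias} is of order $|\hat\eta-\eta|$ and the second is of order $|\hat F-F|$. Their product accounts for the remainder in the main theorem.

\begin{theorem}[Rate-doubly-robust expansion; \citealp{he2026}]\label{t:main}
Let Assumptions \ref{a:causal} and \ref{a:copula} hold, together with the following conditions:
\begin{enumerate}
\item[(i)] $\eta$ and $\hat\eta$ take values in $B$;
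\item[(ii)] $C$ has continuous second derivatives on $[c,1-c]^2$;
\item[(iii)] $\|\hat\eta-\eta\|_2=o_p(1)$;
\item[(iv)] the coordinates of $\eta$ and $\hat\eta$ belong to a fixed Donsker class.
\end{enumerate}
Then
\[
\hat\psi-\psi=\hat E(IF_\psi)+O_p(\Rem)+o_p(n^{-1/2}),
\]
where
\[
\Rem=\|\hat F_1-F_1\|_2^2+\|\hat F_0-F_0\|_2^2
+\|\hat e-e\|_2\,(\|\hat F_1-F_1\|_2+\|\hat F_0-F_0\|_2).
\]
If moreover $\|\hat\eta-\eta\|_2=o_p(n^{-1/4})$, then $\Rem=o_p(n^{-1/2})$ and
\begin{equation}\label{eq:clt}
n^{1/2}(\hat\psi-\psi)\Rightarrow\mathcal N\{0,E(IF_\psi^2)\}.
\end{equation}
\end{theorem}

This is also proved in Section~\ref{s:main}. The conclusions are those of He and Li. So are the hypotheses, except that they also require $\Delta^\psi_{ak}$ and its estimator to lie in the Donsker class. The proof uses nothing about $g$ beyond its smoothness. It therefore also covers their estimands $\phi=1-\pr\{Y(0)>Y(1)\}$ and $\xi=\psi+\phi-1$, whose representations follow from \eqref{eq:g} by exchanging the arms.

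\begin{remark}
The ideal weights $w(e,\tilde u)$ depend on the fitted margins, so \eqref{eq:bias} does not make the bias vanish when $\hat e=e$. For example, if $L=2$, $C$ is the independence copula and $\hat e=e$, then $g(u)=u_{00}(1-u_{10})$ and $E(\Psi_{\hat\eta})-\psi=E\{(\hat F_{10}-F_{10})(\hat F_{00}-F_{00})\}$. The squared terms thus cannot be dropped from the bound on the bias.
\end{remark}

We close with two further consequences of \eqref{eq:bias}, neither of which is needed for Theorem~\ref{t:main}. The first shows that the variance in \eqref{eq:clt} is the efficiency bound. \citet[Proposition~2]{he2026} obtain this conclusion by a separate calculation on three components of the tangent space.

\begin{proposition}[Efficiency]\label{p:eif}
Let $\eta$ take values in $B$, and let $C$ be continuously differentiable on $(0,1)^2$. Then $IF_\psi$ is the efficient influence function of the functional \eqref{eq:g} in the nonparametric model.
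\end{proposition}

The second uses the fact that \eqref{eq:bias} involves no second derivatives.

\begin{proposition}[Once differentiable copulas]\label{p:c1}
Let Assumptions \ref{a:causal} and \ref{a:copula} and conditions (i), (iii) and (iv) hold, with each $\partial_{ak}g(\hat F)$ also in the Donsker class. If $C$ is continuously differentiable on $[c,1-c]^2$ and $\|\hat F-F\|_2=O_p(n^{-1/2})$, then \eqref{eq:clt} holds.
\end{proposition}

Both are proved in Section~\ref{s:other} of the Supplementary Material.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\LARGE\bfseries Supplementary Material}
\end{center}

\section{Empirical process background}

Condition (iv) enters through two standard facts. Neither is used in bounding the bias.

\begin{fact}[{\citealp[Theorem~2.10.6]{vw1996}}]\label{f:lip}
Let $\mathcal F_1,\ldots,\mathcal F_m$ be Donsker classes, with the members of $\mathcal F_j$ taking values in a compact interval $I_j$. If $\Phi$ is a Lipschitz function on $I_1\times\cdots\times I_m$, then $\{\Phi(f_1,\ldots,f_m):f_j\in\mathcal F_j\}$ is a Donsker class.
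\end{fact}

\begin{fact}[{\citealp[Lemma~19.24]{vdv1998}}]\label{f:equi}
If the random functions $\hat f$ lie in a fixed Donsker class and $\|\hat f-f\|_2=o_p(1)$ for a fixed square-integrable $f$, then $(\hat E-E)(\hat f-f)=o_p(n^{-1/2})$.
\end{fact}

\section{Proofs of the main results}\label{s:main}

\subsection*{Proof of Proposition~\ref{p:bias}}

By the definitions of $e$ and $F$, the residual $R(O;u)$ has conditional mean $b$, so
\[
E\{\Psi(O;p,u)\mid X=x\}=g(u)+w(p,u)^\T b .
\]
By the mean value theorem, for some $\tilde u$ on the segment from $u$ to $F$,
\[
g(F)=g(u)+\nabla g(\tilde u)^\T(F-u)=g(u)+w(e,\tilde u)^\T b .
\]
Subtracting gives \eqref{eq:bias}. \qed

\subsection*{Proof of Theorem~\ref{t:main}}

Taking $(p,u)=\eta(x)$ in \eqref{eq:bias} makes $b=0$, so $E(\Psi_\eta)=\psi$. Consequently
\begin{equation}\label{eq:split}
\hat\psi-\psi=\hat E(IF_\psi)+\{E(\Psi_{\hat\eta})-\psi\}+(\hat E-E)(\Psi_{\hat\eta}-\Psi_\eta).
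\end{equation}

\emph{The second term.} By (ii), $w$ is continuously differentiable on the compact box $B$, and hence Lipschitz with some constant $K$. Take $(p,u)=\hat\eta(x)$ in \eqref{eq:bias}. Both $|\hat F-\tilde u|$ and $|b|$ are at most $|\hat F-F|$, so at each $x$,
\[
|E(\Psi_{\hat\eta}\mid X=x)-g(F)|\le K\,(|\hat e-e|+|\hat F-F|)\,|\hat F-F| .
\]
This inequality no longer involves $\tilde u$. Integrating it and applying the Cauchy--Schwarz inequality gives $|E(\Psi_{\hat\eta})-\psi|\le K\,\Rem$.

\emph{The third term.} Write $\one(A=1)=A$ and $\one(A=0)=1-A$. Then \eqref{eq:score} is a continuously differentiable, hence Lipschitz, function of
\[
\bigl(A,\one(Y\le0),\ldots,\one(Y\le L-2),\,p,\,u\bigr)\in[0,1]^L\times B .
\]
In $\Psi_{\hat\eta}$, each of the first $L$ arguments is a single bounded function of $O$. By (i) and (iv), the other arguments lie in a Donsker class with values in $[c,1-c]$. Fact~\ref{f:lip} therefore places $\Psi_{\hat\eta}$ in a fixed Donsker class. The same Lipschitz property and (iii) give $\|\Psi_{\hat\eta}-\Psi_\eta\|_2=o_p(1)$. By Fact~\ref{f:equi} the third term is $o_p(n^{-1/2})$, which proves the expansion.

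Finally, if $\|\hat\eta-\eta\|_2=o_p(n^{-1/4})$, each term of $\Rem$ is $o_p(n^{-1/2})$. Since $IF_\psi$ is bounded and centred, the central limit theorem and Slutsky's lemma give \eqref{eq:clt}. \qed

\section{Proofs of the additional results}\label{s:other}

\subsection*{Proof of Proposition~\ref{p:eif}}

Let $P$ be the law of $O$. We use the usual submodels $dP_t=(1+ts)\,dP$, where $s$ is bounded and $E(s)=0$, and mark quantities computed under $P_t$ by a subscript $t$. By Bayes' rule, conditional probabilities under $P_t$ and $P$ differ by a factor that is uniformly $1+O(t)$. Hence $\sup_x|\eta_t(x)-\eta(x)|=O(t)$. For small $t$, both functions take values in $[c/2,1-c/2]^{d+1}$, where $w$ is uniformly continuous.

Apply Proposition~\ref{p:bias} on this box, to the law $P_t$ and the candidate $(p,u)=\eta(x)$. Uniformly in $x$, the first factor in \eqref{eq:bias} is $o(1)$ and the second is $O(t)$. Integrating under $P_t$,
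\[
\psi_t=E_t(\Psi_\eta)+o(t)=\psi+tE(IF_\psi\,s)+o(t).
\]
Thus $IF_\psi$ is an influence function. The scores $s$ are dense among the centred square-integrable functions, so it is the efficient one. \qed

\subsection*{Proof of Proposition~\ref{p:c1}}

A continuous function $h$ on $B$ is bounded and uniformly continuous. So for each $\varepsilon>0$ there is a constant $K_\varepsilon$ such that
\begin{equation}\label{eq:uc}
|h(\theta)-h(\theta')|\le\varepsilon+K_\varepsilon|\theta-\theta'|,\qquad \theta,\theta'\in B .
\end{equation}
Using \eqref{eq:uc} with $h=w$ in \eqref{eq:bias}, and integrating as before, gives
\[
|E(\Psi_{\hat\eta})-\psi|\le(\varepsilon+K_\varepsilon\|\hat\eta-\eta\|_2)\,\|\hat F-F\|_2 .
\]
As $\varepsilon$ is arbitrary, the second term of \eqref{eq:split} is $o_p(n^{-1/2})$.

For the third term, treat the entries of $\nabla g(u)$ in \eqref{eq:score} as $d$ further free arguments, ranging over a compact box. The resulting function is again continuously differentiable, hence Lipschitz. The new arguments $\partial_{ak}g(\hat F)$ lie in the Donsker class, and \eqref{eq:uc} with $h=\nabla g$ gives $\|\nabla g(\hat F)-\nabla g(F)\|_2=o_p(1)$. By Facts \ref{f:lip} and \ref{f:equi}, the third term is $o_p(n^{-1/2})$. The central limit theorem applied to the first term gives \eqref{eq:clt}. \qed

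\end{document}
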